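# Exact L1-Norm Best-Fit Lines Through the Origin: An Optimal Algorithm in Three Dimensions and Hardness from Four

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm is given that finds an exact L1-norm best-fit line through the origin for any $n$ points in $\mathbb R^3$ using $O(n\log n)$ arithmetic operations, comparisons, and square roots. This bound is optimal for algebraic computation trees. The algorithm rests on a classification of optimal lines into three kinds, each with its own search procedure. Three dimensions are the limit for near-linear algorithms unless 3SUM has one: 3SUM reduces to the problem in $\mathbb R^4$, and also to the problem for weighted points in $\mathbb R^3$ when the line need not contain the origin. With the dimension $m$ as parameter, the problem is W[1]-hard. Under the Exponential Time Hypothesis it cannot be solved in time $F(m)\,n^{o(m)}$, even for nonnegative integer data of polynomial magnitude.

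**Keywords.** L1-norm line fitting; line location; weighted median; exact algorithm; parameterized complexity

## 1 Introduction

Let $x_1,\dots,x_n$ be points in $\mathbb R^m$. An *L1-norm best-fit line* through the origin is spanned by a nonzero vector $v$ that minimizes

$$f(v)=\sum_{i=1}^n e(x_i,v),\qquad e(x,v)=\min_{\alpha\in\mathbb R}\|x-\alpha v\|_1. \tag{1}$$

This is rank-one matrix approximation in the entrywise L1 norm. It arises in outlier-insensitive principal component analysis and in the location of linear facilities.

For $m=2$, two weighted medians solve the problem in linear time. When $m$ is part of the input, the problem is NP-hard [Gillis and Vavasis, 2018]. Little has been known about the dimensions in between. Brooks and Dulá [2019] observe that no algorithm had been designed to solve (1) for any $m>2$. They separate lines with a dominating coordinate, which weighted medians can handle, from all other lines. Among the latter, $f$ is nonconvex, and already in $\mathbb R^3$ it can have quadratically many smooth pieces.

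In this work, we treat the lines without a dominating coordinate. In $\mathbb R^3$ their optimality conditions involve a single multiplier, and its sign determines how the line can be found (Section 2). This leads to an exact $O(n\log n)$ algorithm with no assumption on the data (Section 3). We then prove a matching lower bound, and show that in higher dimensions the lines that narrowly fail to have a dominating coordinate encode hard combinatorial problems (Section 4). The results are summarized below.

| Lines | Dimension | Complexity |
|---|---|---|
| Through the origin, or arbitrary | $2$ | $\Theta(n)$ (known) |
| Through the origin | $3$ | $\Theta(n\log n)$ algebraic operations (Theorems 2 and 3) |
| Through the origin | $\ge 4$ | 3SUM-hard (Corollary 1) |
| Through the origin | parameter $m$ | W[1]-hard; no $F(m)n^{o(m)}$ algorithm under ETH (Corollary 2) |
| Arbitrary, with weighted points | $\ge 3$ | 3SUM-hard (Theorem 5) |

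### 1.1 Notation and Definitions

Lines contain the origin except in Section 4.3. The $j$th coordinate of $x_i$ is $x_{ij}$. We call $e(x,v)$ the *error* of $x$. It is a seminorm in $x$, so scaling a point by $c\ge0$ is the same as giving it weight $c$. An optimal $\alpha$ satisfies $|\alpha|\le 2\|x\|_1/\|v\|_1$. Hence $f$ is Lipschitz on the unit sphere and attains its minimum.

A *weighted median* of a weighted list is a member of the list with at most half of the total weight strictly on each side of it. The *weighted median procedure* of Brooks et al. [2017] minimizes $\sum_{i,j}|x_{ij}-v_jx_{ik}|$ subject to $v_k=1$, for each $k$, and returns the best of these $m$ vectors. It takes $O(n)$ time for fixed $m$. The following facts are essentially those of Brooks and Dulá [2019].

**Proposition 1.** *Any weighted median of the ratios $x_j/v_j$, $v_j\ne0$, with weights $|v_j|$ attains $e(x,v)$. If an optimal $v$ has $|v_k|\ge\sum_{j\ne k}|v_j|$ for some $k$, then the weighted median procedure returns an optimal line.*

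*Proof.* Up to a constant, $\|x-\alpha v\|_1=\sum_{v_j\ne0}|v_j|\,|x_j/v_j-\alpha|$, which gives the first claim. For the second, scale $v$ so that $v_k=1$. Then $x_{ik}$ is a weighted median for every point $i$, so the procedure attains the value $f(v)$. $\square$

Our algorithm runs on a real RAM with $+,-,\times,\div,\sqrt{\ }$ and comparisons. Algebraic computation trees allow the same operations.

The problem *3SUM* asks whether three sets of integers contain elements, one from each, that sum to zero [Gajentaan and Overmars, 1995]. The *Exponential Time Hypothesis* (ETH) asserts that 3-SAT requires time exponential in the number of variables.

### 1.2 Previous Related Work

In the plane, linear-time algorithms are known even for lines that need not contain the origin [Zemel, 1984, Imai et al., 1989]. For lines in $\mathbb R^3$, Brimberg et al. [2002, 2003] study restricted models and local search, and Blanquero et al. [2011] use geometric branch-and-bound. Schöbel [2015] surveys the area.

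For general $m$, the guarantees in the literature are approximate. The weighted median procedure is equivalent to methods of Tsagkarakis et al. [2016] and Chierichetti et al. [2017], and has approximation factor 2 [Brooks and Dulá, 2019]. Ban et al. [2019] give a randomized approximation scheme, and Mahankali and Woodruff [2021] give a faster one with larger output rank.

The hardness results of Gillis and Vavasis [2018], Song et al. [2017], and, for nonnegative data, Seraghiti et al. [2026] let the dimension grow with the instance. They leave open whether every fixed dimension admits a linear-time algorithm.

An exact algorithm for fixed $m$ follows from standard tools. The hyperplanes $v_j=0$, $\sum_j\pm v_j=0$, and $x_{ij}v_k=x_{ik}v_j$ divide $\mathbb R^m$ into $O(n^{m-1})$ cones. By Proposition 1, $f$ is a rational function of degree at most $m$ on each cone. Real algebraic geometry [Basu et al., 2006] then solves (1) with $n^{O(m)}$ operations. For $m=3$ this enumeration can visit order $n^2$ cones, and we know of no earlier exact method that avoids this.

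Several of our devices are familiar elsewhere. These are simultaneous binary search in several lists (see Kirkpatrick and Snoeyink [1995]), the staircase search of a monotone table, and the encoding of edges by a set with distinct differences.

## 2 Properties of L1-Norm Projection in Three Dimensions

In Sections 2 and 3, $m=3$ and $\{j,k,l\}=\{1,2,3\}$. Define

$$w_{jk}=\tfrac12(v_j+v_k-v_l),\qquad K=\{v: w_{12},w_{13},w_{23}>0\}.$$

Since $w_{jk}+w_{jl}=v_j$, vectors in $K$ are positive. Reflecting coordinates moves any line that fails the inequality in Proposition 1 for every $k$ into $K$. On $K$, the error separates over pairs of coordinates.

**Proposition 2.** *For $v\in K$ and $r_j=x_j/v_j$,*

$$e(x,v)=\sum_{j<k}w_{jk}\,|r_j-r_k|. \tag{2}$$

*Proof.* Suppose that $r_1\le r_2\le r_3$. No weight exceeds half of the total, so $r_2$ is a weighted median. The error is $v_1(r_2-r_1)+v_3(r_3-r_2)$, which equals the right-hand side. $\square$

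A *sign system* $\sigma$ consists of numbers $\sigma^i_{jk}=-\sigma^i_{kj}\in[-1,1]$. Its signs for the pair $\{j,k\}$ are *valid* at $v$ if $\sigma^i_{jk}$ is the sign of $x_{ij}/v_j-x_{ik}/v_k$ whenever this difference is nonzero. Validity for a pair depends only on $v_j/v_k$. The system is valid if it is valid for all three pairs. Put

$$g_{jk}=\sum_i\sigma^i_{jk}x_{ij},\qquad f_\sigma(v)=\sum_{j<k}w_{jk}\Big(\frac{g_{jk}}{v_j}+\frac{g_{kj}}{v_k}\Big).$$

By (2), $f_\sigma(v)\le f(v)$ on $K$, with equality exactly when $\sigma$ is valid at $v$. Collecting terms gives

$$2f_\sigma(v)=\sum_{j\ne k}g_{jk}+a_1\frac{v_3-v_2}{v_1}+a_2\frac{v_1-v_3}{v_2}+a_3\frac{v_2-v_1}{v_3}, \tag{3}$$

where

$$a_1=g_{13}-g_{12},\qquad a_2=g_{21}-g_{23},\qquad a_3=g_{32}-g_{31}.$$

The *breakpoints* of a pair are the elements of

$$L_{jk}=\{1\}\cup\{x_{ij}/x_{ik}:x_{ij}x_{ik}>0\}.$$

The pair is *tight* at $v$ if $v_j/v_k\in L_{jk}$. Signs that are valid somewhere between two consecutive breakpoints are valid on the whole closed interval.

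**Lemma 1.** *Let $\sigma$ and $\sigma'$ be valid for the pair $\{j,k\}$ at ratios $v_j/v_k=\rho$ and $\rho'$, respectively, where $0<\rho'<\rho$. Then*

$$g'_{jk}-g_{jk}=\bar\rho M,\qquad g'_{kj}-g_{kj}=-M$$

*for some $M\ge0$ and $\bar\rho\in[\rho',\rho]$. If $M=0$, both choices of signs are valid throughout $[\rho',\rho]$.*

*Proof.* Points with $x_{ij}=x_{ik}=0$ can be ignored. If the two signs of another point differ, then the affine function $y\mapsto x_{ij}-yx_{ik}$ vanishes in $[\rho',\rho]$, and $M_i=(\sigma'^i_{jk}-\sigma^i_{jk})x_{ik}>0$. Let $M$ be the sum of these $M_i$, and let $\bar\rho$ be the average of the ratios $x_{ij}/x_{ik}$ with weights $M_i$. If there is no such point, the same signs are valid at both ends of the interval, and hence throughout it. $\square$

### 2.1 Three Kinds of Best-Fit Lines

Call $\sigma$ *stationary* at $v$ if it is valid at $v$ and $\nabla f_\sigma(v)=0$.

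**Proposition 3.** *An optimal vector $v=(s,1,t)\in K$ has a stationary sign system. For every such system there is a real number $\mu$ with*

$$(a_1,a_2,a_3)=\mu\,\big(s^2(1+t-s),\ s+t-1,\ t^2(s+1-t)\big). \tag{4}$$

*Proof.* The valid systems form a box, and $\nabla f_\sigma(v)$ is linear in $\sigma$. Their gradients therefore form a compact convex set. If this set missed the origin, there would be a direction in which all valid $f_\sigma$ decrease. On $K$, $f$ is the maximum of the finitely many $f_\sigma$ with signs $\pm1$, so $f$ would decrease too.

By (3), stationarity gives

$$a_1\frac{1-t}{s^2}+a_2-\frac{a_3}{t}=0,\qquad \frac{a_1}{s}-a_2+a_3\frac{s-1}{t^2}=0.$$

The minor for $a_1,a_2$ is $-(s+1-t)/s^2\ne0$, so the solutions form a line. Substitution shows that (4) describes it. $\square$

If only $v_k=z$ varies, (3) takes the form $f_\sigma=c+Az+B_k/z$, where

$$2B_1=a_1(v_3-v_2),\qquad 2B_2=a_2(v_1-v_3),\qquad 2B_3=a_3(v_2-v_1). \tag{5}$$

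The three numbers multiplying $\mu$ in (4) are positive, while the three differences in (5) sum to zero. Thus a stationary $f_\sigma$ is never strictly convex in all three coordinates, and never strictly concave in all three. This is the source of the following classification.

**Theorem 1.** *Every instance in $\mathbb R^3$ has an optimal vector $v$ that, after the coordinates are reflected and permuted, is of one of the following kinds.*

1. *$|v_1|\ge|v_2|+|v_3|$.*
2. *$v\in K$, the pair $\{1,2\}$ is tight, and some stationary system has $B_3\ge0$.*
3. *$v=(s,1,t)\in K$ with $s>1>t$, the pairs $\{1,2\}$ and $\{2,3\}$ are tight, and some stationary system has $\mu>0$.*

*Proof.* Take an optimal vector that is not of the first kind. We may assume that $v=(s,1,t)\in K$ with $s\ge1\ge t$. Choose a stationary $\sigma$. To obtain the second kind, it suffices to find a tight pair $\{j,l\}$ with $B_k\ge0$.

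If $v_j=v_l$, then $\{j,l\}$ is tight and $B_k=0$. So assume that $s>1>t$.

If $\mu=0$, then $f_\sigma$ is constant. Move $v$ toward $(1,1,1)$ and stop as soon as a pair is tight. The system $\sigma$ remains valid, so the resulting vector is optimal and of the second kind.

Now let $\mu\ne0$. If neither pair containing $k$ is tight, then $f=f_\sigma$ under small changes of $v_k$, and optimality forces $B_k\ge0$. Therefore $B_k<0$ implies that some pair containing $k$ is tight.

If $\mu<0$, then $B_2<0$ and $B_1,B_3>0$. One of $\{1,2\}$ and $\{2,3\}$ is tight, and $v$ is of the second kind.

If $\mu>0$, then $B_2>0$ and $B_1,B_3<0$. If $\{1,3\}$ is tight, $v$ is of the second kind. Otherwise both remaining pairs are tight, and $v$ is of the third kind. $\square$

## 3 Finding a Best-Fit Line in Three Dimensions

We first sort the breakpoints of each pair. Running sums then give $(g_{jk},g_{kj})$ on every interval between breakpoints. This takes $O(n\log n)$ time. Afterwards, valid values of $(g_{jk},g_{kj})$ at a breakpoint of known rank are available in constant time, and $f$ can be evaluated anywhere in $K$ in $O(\log n)$ time.

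### 3.1 Lines of the Second Kind Are Found by Binary Search

Fix $v_1,v_2>0$ and put $\delta=v_1-v_2$. Consider $v(z)=(v_1,v_2,z)$ for $z\in I=[\,|\delta|,\,v_1+v_2]$. Call an interior point $z_*$ of $I$ a *target* if $v(z_*)$ is optimal for (1) and some $\sigma$ valid there satisfies

$$f_\sigma(v(z))=c_*+A_*z+B_*/z,\qquad B_*=A_*z_*^2\ge0.$$

An optimal vector of the second kind supplies a target. The function $f(v(z))$ need not be unimodal, so the sign of its derivative does not locate a target. A modified test does.

**Proposition 4.** *There is an $O(\log n)$ search of $I$ that returns an optimal line whenever a target exists.*

*Proof.* Assign a test value in the interior of $I$ to each of the pairs $\{3,1\}$ and $\{3,2\}$. Call the smaller value $\zeta_1$ and the larger $\zeta_2$. For each of these pairs take signs valid at its own test value. For $\{1,2\}$ take any valid signs; their contribution does not depend on the choice. The resulting system gives a function $c+Az+B/z$. The test is

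$$A\zeta_2^2>\max\{B,0\}. \tag{6}$$

Compare this system with the system $\sigma$ of a target $z_*$. By Lemma 1, replacing the signs of one pair by signs valid at $\zeta\ne z_*$ adds

$$\gamma\,(z\pm\delta)(1-\bar z/z)$$

to $f_\sigma(v(z))$, where $\bar z$ lies between $\zeta$ and $z_*$, and $\gamma(\zeta-z_*)\ge0$. This changes the coefficient of $z$ by $\gamma$ and the coefficient of $1/z$ by $\mp\gamma\delta\bar z$.

Suppose that $z_*>\zeta_2$. Then $A\le A_*$. Because $|\delta|<z_*$,

$$B\ge B_*-z_*^2(A_*-A)=Az_*^2,$$

and (6) fails.

Suppose that $z_*<\zeta_1$. Then $A\ge A_*\ge0$ and

$$B\le A_*z_*^2+|\delta|\zeta_2(A-A_*).$$

If $A>0$, the right-hand side is less than $A\zeta_2^2$, and (6) holds. If $A=0$, then $A_*=B_*=0$ and both values of $\gamma$ vanish. In that case $f_\sigma(v(z))$ is constant and, by Lemma 1, $\sigma$ is valid at $\zeta_1$. So $\zeta_1$ is also a target.

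The search keeps one closed interval for each of the two pairs. Both start as $I$, and they always contain a common target. Measure breakpoints in terms of $z$, and let each pair's test value be the median of its breakpoints interior to its interval.

- If (6) holds, then $z_*\le\zeta_2$. Discard the part above $\zeta_2$ of the interval that supplied $\zeta_2$.
- If (6) fails, discard the part below $\zeta_1$ of the interval that supplied $\zeta_1$. If $z_*<\zeta_1$, then $\zeta_1$ becomes the target. It belongs to the other interval because it lies between $z_*$ and $\zeta_2$.

Eventually only one interval may have interior breakpoints; let $\zeta$ be their median. If $\zeta$ is interior to the other interval, test with $\zeta_1=\zeta_2=\zeta$ and cut the first interval at $\zeta$ accordingly. Otherwise the position of the other interval already shows which side of $\zeta$ to keep.

Each step takes constant time and halves one list of breakpoints. After $O(\log n)$ steps, $f(v(z))$ is given by a single formula $c+Az+B/z$ on the intersection of the intervals. The formula extends to the ends of $I$ by continuity; note that $B=0$ if $\delta=0$. Its minimum is at an endpoint or at $\sqrt{B/A}$, and the search returns this minimizer. If the intersection is empty, there is no target and nothing is returned. $\square$

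### 3.2 Lines of the Third Kind Lie on a Staircase

A vector of the third kind corresponds to a point of the grid $L_{12}\times L_{32}$ inside the triangle

$$T=\{(s,t):1<s<1+t,\ t<1\}.$$

The grid can have order $n^2$ points. We construct a test that reduces them to $O(n)$ candidates. Write $(s',t')\prec(s,t)$ if $s'<s$ and $t'<t$.

For $P=(s,t)\in T$, define

$$\Lambda(P)=\Big[\frac{t}{1+t},\frac1s\Big],\qquad E(P,\lambda)=t(s-t)+\max_{1+t-s\le\theta\le1}\theta\,(t-\lambda s).$$

Using any signs valid at $(s,1,t)$, and writing $a_2^+=\max\{a_2,0\}$, put

$$G(P,\lambda)=\lambda g_{12}+g_{32}-a_2^+E(P,\lambda).$$

The function $G$ involves only the pairs $\{1,2\}$ and $\{2,3\}$. The remaining pair enters through

$$h(\lambda)=\sum_i|\lambda x_{i1}-x_{i3}|.$$

We say that $P$ *passes* if $G(P,\lambda)>h(\lambda)$ for some $\lambda\in\Lambda(P)$. The difference $G-h$ is concave and piecewise linear in $\lambda$, with breakpoints among $t/s$ and $L_{31}$. Binary search on its slope decides in $O(\log n)$ time whether $P$ passes.

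**Lemma 2.** *Let $P'\prec P$ be points of $T$ and let $\lambda\in\Lambda(P)$. Then $\lambda\in\Lambda(P')$ and $G(P',\lambda)\ge G(P,\lambda)$, for all choices of valid signs. The inequality is strict if $a_2>0$ at $P$.*

*Proof.* The inclusion $\Lambda(P)\subseteq\Lambda(P')$ is immediate. We have $E=\max\{E_0,E_1\}$, where

$$E_0=t-\lambda s(1+t-s),\qquad E_1=t(1+s-t)-\lambda s,$$

and $E_1\ge E_0$ exactly when $t\ge\lambda s$.

We first show that $0\le E\le t$ whenever $(s,t)\in T$ and $\lambda\in\Lambda(s,t)$. Since $0<\lambda s\le1$, we have $s-1\le E_0\le t$. Also $\lambda s\ge ts/(1+t)\ge t(s-t)$, where the last inequality is equivalent to $s\le1+t$. Hence $E_1\le t$.

Next, $E$ increases strictly along the segment from $P'$ to $P$. Everywhere on this segment,

$$\partial_sE_0=\lambda(2s-1-t)>0,\qquad \partial_tE_0=1-\lambda s\ge0,\qquad \partial_tE_1=1+s-2t>0.$$

Where $E=E_1$, we also have $\partial_sE_1=t-\lambda\ge t-\lambda s\ge0$.

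Let primes denote values at $P'$. Lemma 1 for the pair $\{1,2\}$ gives $g'_{12}\ge g_{12}$ and $g'_{21}\le g_{21}$. For the pair $\{3,2\}$, it gives $g'_{32}\ge g_{32}+t'M$ and $g'_{23}=g_{23}-M$ with $M\ge0$. Thus $(a_2')^+\le a_2^++M$. Using $0\le E'\le t'$, we obtain

$$G'-G\ \ge\ t'M-(a_2^++M)E'+a_2^+E\ \ge\ a_2^+(E-E').$$

Both claims follow because $E>E'$. $\square$

**Proposition 5.** *Let $P_*$ correspond to an optimal vector of the third kind, and let $P\in T$. If $P\prec P_*$, then $P$ passes. If $P_*\prec P$, then $P$ does not pass.*

*Proof.* Write $P_*=(s,t)$, and use at $P_*$ a stationary system with $\mu>0$. Put

$$\theta=\frac{s(1+t-s)}{s+t-1}.$$

Then $\theta\ge1+t-s$ because $t<1$. Also $\theta\le1$, because the denominator exceeds the numerator by $(s-1)(s+1-t)$. Equation (4) says that $a_2>0$, $a_1=a_2s\theta$, and $a_3=a_2t(s-t+\theta)$. Therefore, for every $\lambda$,

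$$
\begin{aligned}
h(\lambda)&\ge\sum_i\sigma^i_{13}(\lambda x_{i1}-x_{i3})=\lambda g_{13}+g_{31}\\
&=\lambda g_{12}+g_{32}-a_2\big[t(s-t)+\theta(t-\lambda s)\big]\ \ge\ G(P_*,\lambda).
\end{aligned}
$$

Both inequalities are equalities at $\lambda_*=t/s$, which belongs to $\Lambda(P_*)$.

If $P\prec P_*$, Lemma 2 gives $\lambda_*\in\Lambda(P)$ and $G(P,\lambda_*)>G(P_*,\lambda_*)=h(\lambda_*)$. If $P_*\prec P$, it gives $G(P,\lambda)\le G(P_*,\lambda)\le h(\lambda)$ for all $\lambda\in\Lambda(P)$. $\square$

### 3.3 The Algorithm

---

**Algorithm 1.** Exact L1-norm best-fit line through the origin in $\mathbb R^3$.

1. Record the line returned by the weighted median procedure.
2. For each reflection and permutation of the coordinates:
   - **(a)** Sort the breakpoints and tabulate the sums $g_{jk}$.
   - **(b)** For each $\rho\in L_{12}$, run the search of Proposition 4 with $(v_1,v_2)=(\rho,1)$ and record its result.
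   - **(c)** Let $1=s_0<s_1<\cdots$ list $(L_{12}\cap[1,2])\cup\{2\}$. Let $1=t_0>t_1>\cdots$ list $(L_{32}\cap[0,1])\cup\{0\}$. Set $p=q=0$.
   - **(d)** While $P=(s_{p+1},t_{q+1})$ lies in $T$, record the four vectors $(s,1,t)$ with $s\in\{s_p,s_{p+1}\}$ and $t\in\{t_q,t_{q+1}\}$. Then increase $p$ by one if $P$ passes, and increase $q$ by one otherwise.
   - **(e)** Record $(s,1,t)$ for all grid points in $T$ with $s=s_p$ or $t=t_q$.
3. Return a recorded line of least error, in the original coordinates.

---

**Theorem 2.** *For any $n$ points in $\mathbb R^3$, Algorithm 1 finds an L1-norm best-fit line through the origin with $O(n\log n)$ real RAM operations.*

*Proof.* Take the optimal vector supplied by Theorem 1. If it is of the first kind, Step 1 records an optimal line by Proposition 1. If it is of the second kind, Step 2(b) does so by Proposition 4.

Suppose that it is of the third kind, with $P_*=(s_{p_*},t_{q_*})$. We claim that $p\le p_*$ and $q\le q_*$ until $P_*$ is recorded. Suppose that $P_*$ is not among the four points just recorded. If $p=p_*$, then $q_*>q+1$, so $P_*\prec P$. By Proposition 5, $P$ does not pass and $p$ is not increased. If $q=q_*$, then similarly $P\prec P_*$, so $P$ passes and $q$ is not increased. This proves the claim.The loop ends when $s_{p+1}\ge1+t_{q+1}$, which occurs at the latest when $s_{p+1}=2$ or $t_{q+1}=0$. No grid point with indices greater than both $p$ and $q$ then lies in $T$. If $P_*$ has not yet been recorded, Step 2(e) records it.

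There are a constant number of sorts, and $O(n)$ searches, tests, and evaluations that each take $O(\log n)$ time. $\square$

The proof allows repeated points, zero coordinates, and ties. It also shows that for rational data, some best-fit line has coordinates in a field of degree at most two over $\mathbb Q$.

## 4 Lower Bounds for Finding Best-Fit Lines

The three constructions in this section follow one plan. Heavy points confine the optimal line to a small region and contribute constant error in the part that matters. Other points make the objective concave in certain directions. Breakpoints then cancel this concavity except for small dips at prescribed positions.

### 4.1 The Algorithm Is Optimal

Ben-Or [1983] proved that an algebraic computation tree deciding membership in a subset of $\mathbb R^n$ with $N$ connected components has depth $\Omega(\log N-n)$.

**Theorem 3.** *Every algebraic computation tree that finds an optimal vector or the optimal value of (1) for $n$ points in $\mathbb R^3$ has depth $\Omega(n\log n)$.*

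*Proof.* An optimal vector gives the optimal value in linear time, so we consider the value.

*Confinement.* Let $g(v)$ be the combined error of $(3,2,3)$ and $(3,2,4)$. A line with $g\le1$ contains a point within distance 1 of $(3,2,3)$, so it is spanned by a vector in $K$. For $v\in K$ with $v_1=3$, equation (2) gives

$$g(v)\ge1+\frac{2w_{12}}{v_2}|v_2-2|+\frac{2w_{13}}{v_3}\operatorname{dist}(v_3,[3,4]).$$

Thus $g$ attains its minimum value 1 exactly on the segment $v=(3,2,z)$, $3\le z\le4$, and grows at least linearly away from it. The remaining points will be bounded in terms of $n$, so their total error is uniformly Lipschitz. Giving these two points a sufficiently large weight, depending only on $n$, forces the optimum onto the segment.

*The objective on the segment.* Put $y=1/(1+z)\in[1/5,1/4]$ and $\kappa=(1+z)^2/z$. For $\xi\in[1/5,1/4]$, the two points $(3\xi,\pm2,1-\xi)$ have combined error

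$$4+(1+z)\Big|\xi-\frac{1-\xi}{z}\Big|=4+\kappa|\xi-y|.$$

For real $A,B$ and large $H$, the points $(3A,H,-H)$ and $(H,-H,-B)$ have errors $2H-2A+Az$ and $2H+B/z$. If $\psi$ is a quadratic polynomial, then $\kappa\psi(y)$ is a linear combination of $1$, $z$, and $1/z$. Consequently, from $\xi_1,\dots,\xi_n$ we can form in linear time $2n+4$ points whose objective on the segment is

$$c_0+\kappa\Big(\sum_i|\xi_i-y|-\psi(y)\Big),$$

where $\psi$ is any prescribed quadratic and $c_0$ does not depend on $\xi$.

Rescale $y$ and the $\xi_i$ affinely to $J=[1-n,n-1]$. For a suitable $\psi$, comparing the optimal value with $c_0$ decides whether

$$\sum_i|\xi_i-y|\ge\tfrac12(y^2+n^2-1)\quad\text{for all }y\in J. \tag{7}$$

*Counting components.* Let $\xi^*_r=2r-1-n$ for $r=1,\dots,n$, so that $\|\xi^*\|_2^2=n(n^2-1)/3$. For $\xi=\xi^*$, the two sides of (7) agree at each $\xi^*_r$, and the left-hand side is linear in between. So $\xi^*$ and its permutations satisfy (7).

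Conversely, let $\xi\in J^n$ satisfy (7) and $\|\xi\|_2=\|\xi^*\|_2$. Let $\xi^\uparrow$ be its increasing rearrangement. Summing (7) over $y=\xi_1,\dots,\xi_n$ gives

$$2\langle\xi^\uparrow,\xi^*\rangle=\sum_{i,r}|\xi_i-\xi_r|\ge2\|\xi^*\|_2^2.$$

Hence $\xi^\uparrow=\xi^*$. The optimal value and $O(n)$ further operations therefore decide membership in a set of $n!$ isolated points. Ben-Or's theorem completes the proof. $\square$

### 4.2 Four or More Dimensions

We use the following interpolation device here and in Section 4.3. Let $S\subseteq[-U,U]$ be a nonempty set of integers, where $U$ is a positive integer. Let $\varepsilon>0$ and $\eta\ge\varepsilon U$. The *nodes* of $S$ are the elements of $\varepsilon S\cup\{-6\eta,6\eta\}$.

Let $\varphi_S$ be the piecewise linear interpolant of $y^2$ at the nodes, and put $D_S(y)=\varphi_S(y)-y^2$. Between consecutive nodes $b,b'$, we have $D_S(y)=(y-b)(b'-y)$. Thus, for $|y|\le4\eta$,

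$$\min\{\varepsilon,\operatorname{dist}(y,\varepsilon S)\}^2\le D_S(y)\le12\eta\operatorname{dist}(y,\varepsilon S). \tag{8}$$

Let $m=d+1$ with $d\ge3$, and number the coordinates $0,\dots,d$. The next lemma describes projection onto a line whose coordinate 0 is nearly dominating.

**Lemma 3.** *Let $v=(d-1,v_1,\dots,v_d)$ be positive, and suppose that $\delta=\sum_{j=1}^dv_j-(d-1)$ lies in $[0,2\min_{j\ge1}v_j]$. For a point $x$, put $y_j=x_j-x_0v_j/(d-1)$ for $j\ge1$. Then*

$$e(x,v)=\begin{cases}\sum_j|y_j|&\text{if }\min_jy_j\le0\le\max_jy_j,\\[2pt] \sum_jy_j-\delta\min_j(y_j/v_j)&\text{if all }y_j>0.\end{cases}$$

*Proof.* The points $x$ and $(0,y)$ differ by a multiple of $v$ and have the same error. Half of the total weight is $d-1+\delta/2$. Neither coordinate 0 nor any proper subset of the other coordinates exceeds this weight. So $0$ is a weighted median for $(0,y)$ in the first case, and $\min_jy_j/v_j$ is one in the second. $\square$

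A *difference instance* consists of nonempty sets of integers $S_{jl}\subseteq[-U,U]$, $1\le j<l\le d$, of total size $N$. It is *feasible* if there are integers $z_1,\dots,z_d$ with $z_j-z_l\in S_{jl}$ for all $j<l$.

**Theorem 4.** *Given a difference instance with $d\ge3$, one can construct $N+O(d^2)$ points in $\mathbb R^{d+1}$ and an integer $\tau$ with $d^{O(1)}N\log N$ operations. The coordinates and $\tau$ are nonnegative integers bounded by $(dU)^{O(1)}$. The optimal value of (1) is at most $\tau$ if the instance is feasible, and at least $\tau+1$ otherwise.*

*Proof.* Let $\varepsilon=1/(C_0d^6U^3)$, where $C_0$ is a large absolute integer. Put $R=\varepsilon U$ and $\eta=4dR$. Call a line *near* if it is spanned by

$$v=(d-1,1+u_1,\dots,1+u_d),\qquad\|u\|_\infty\le\eta.$$

Write $\bar u=\sum_ju_j$. Lemma 3 applies to near lines, with $\delta=1+\bar u$. Put $\rho_{jl}=v_j/v_l-1$, so that $|\rho_{jl}|\le3\eta$. We use three groups of points.

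*First group.* For $j<l$ and a node $b$ of $S_{jl}$, take the point with $x_0=0$, $x_j=1+b$, $x_l=1$, and all other coordinates 2. On a near line its error is a constant minus

$$\frac{\delta}{v_j}\big(1+\min\{b,\rho_{jl}\}\big).$$

To choose the weights, let $C=2d/(d-1)$ and define

$$\psi(\rho)=C(1+\rho/2)-\varphi_{S_{jl}}(\rho)\qquad\text{on }[-6\eta,6\eta].$$

Extend $\psi$ linearly to the left so that $\psi(-1)=0$, and as a constant to the right. Its slopes are $C+O(\eta)$ on the left, decreasing and $C/2+O(\eta)$ in the middle, and zero on the right. So $\psi$ is concave. If $c_b\ge0$ is its drop in slope at $b$, then $\psi(\rho)=\sum_bc_b(1+\min\{b,\rho\})$. Give the point for node $b$ the weight $c_b$.

Since $(1+\rho_{jl}/2)/v_j=(1/v_j+1/v_l)/2$, the error of this group is a constant plus

$$-d\,\delta\sum_j\frac1{v_j}+\sum_{j<l}\frac\delta{v_j}\big(\rho_{jl}^2+D_{S_{jl}}(\rho_{jl})\big).$$

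Expanding in $u$ gives

$$\delta\sum_j\frac1{v_j}=d+(d-1)\bar u-\bar u^2+\sum_ju_j^2+O(d^2\eta^3),$$

$$\sum_{j<l}\frac\delta{v_j}\rho_{jl}^2=d\sum_ju_j^2-\bar u^2+O(d^3\eta^3).$$

*Second group.* For each $j\ge1$, take the point with $x_0=d-1$, $x_j=2$, and all other coordinates zero. Its error is $d+\bar u-2u_j$. Give these points weight $d(d-1)/(d-2)$, which cancels the term $-d(d-1)\bar u$ from the first group. On near lines, the first two groups together have error

$$\text{constant}+(d-1)\bar u^2+\sum_{j<l}\frac\delta{v_j}D_{S_{jl}}(\rho_{jl})+O(d^3\eta^3). \tag{9}$$

*Third group.* Let $v^0=(d-1,1,\dots,1)$ and $\chi=(0,1,-1,\dots,-1)$, and take the two points $v^0\pm R\chi$. By Lemma 3, their combined error equals $2dR$ when $\|u\|_\infty\le R$. On every near line it is at least $e(2R\chi,v)=2dR$.

On any line their error is at least $2e(v^0,v)$. A line with $e(v^0,v)\le\eta/2$ is near, as one sees by rescaling its closest point to $v^0$. So their error exceeds $4dR$ on every line that is not near. Give both points an integer weight $M$ such that $2dRM$ is at least the total weighted L1 norm of the first two groups. Then every optimal line is near.

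*The two cases.* Let $c_0$ be the constant in (9) plus $2dRM$.

Suppose that $z$ solves the difference instance, and put $u_j=\varepsilon(z_j-\frac1d\sum_lz_l)$. Then $\bar u=0$ and $\|u\|_\infty\le R$. Each $\rho_{jl}=(u_j-u_l)/v_l$ is within $2R^2$ of $\varepsilon S_{jl}$. By (8) and (9), the optimal value is at most $c_0+O(d^3\eta^3)$.

Conversely, suppose that a near line has $|\rho_{jl}-\varepsilon s_{jl}|<\varepsilon/4$ with $s_{jl}\in S_{jl}$ for all $j<l$. Since $|u_j-u_l-\rho_{jl}|\le3\eta^2$, for $j<l<d$ we have

$$\varepsilon|s_{jl}+s_{ld}-s_{jd}|<3\varepsilon/4+9\eta^2<\varepsilon.$$

Then $z_j=s_{jd}$ and $z_d=0$ solve the instance. If the instance is infeasible, every near line therefore has some $D_{S_{jl}}(\rho_{jl})\ge\varepsilon^2/16$. As $\delta/v_j\ge1/2$, the optimal value is at least $c_0+\varepsilon^2/32-O(d^3\eta^3)$.

Finally, $d^3\eta^3=64\varepsilon^2/C_0$. For large $C_0$, the optimal value is at most $c_0+\varepsilon^2/128$ in the feasible case and at least $c_0+3\varepsilon^2/128$ otherwise. Absorb the weights into the points. These thresholds and all coordinates are bounded by $(dU)^{O(1)}$ and have a common denominator of size $(dU)^{O(1)}$. Multiplying by that denominator completes the construction. $\square$

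**Corollary 1.** *Fix $m\ge4$. A 3SUM instance with $N$ integers in $[-U,U]$ reduces, with $O(N\log N)$ operations, to one instance of (1) with $O(N)$ points in $\mathbb R^m$ and integer coordinates of $O(\log 2U)$ bits.*

*Proof.* For sets $S_1,S_2,S_3$, apply Theorem 4 with $d=3$, $S_{12}=S_1$, $S_{23}=S_2$, and $S_{13}=-S_3$. Appending zero coordinates does not change the optimal value. $\square$

Deciding whether a graph on $\nu$ vertices has a clique of size $k$ is W[1]-hard [Downey and Fellows, 1995]. Under ETH it cannot be done in time $F(k)\nu^{o(k)}$ for any computable $F$ [Chen et al., 2006].

**Corollary 2.** *Restrict (1) to nonnegative integer coordinates bounded by a suitable fixed polynomial in $n$. Comparing its optimal value with a given threshold is W[1]-hard with parameter $m$. Under ETH, for no computable $F$ can the problem be solved in time $F(m)n^{o(m)}$, or approximated within a given factor $1+\gamma$, $0<\gamma<1$, in time $F(m)(n/\gamma)^{o(m)}$.*

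*Proof.* Label vertex $i\in\{1,\dots,\nu\}$ by $b_i=2\nu i^2+i$. For $i\ne i'$, the difference $b_i-b_{i'}$ determines $i-i'$ and $i^2-i'^2$, and hence the ordered pair $(i,i')$.

Take $d=k+1$. Let each $S_{jd}$ be the set of labels. For $j<l<d$, let $S_{jl}$ consist of the differences $b_i-b_{i'}$ over ordered pairs of adjacent vertices. This instance is feasible exactly when the graph has a clique of size $k$.

Theorem 4 gives $m=k+2$ and $n\ge\nu$, with $n$, $\tau$, and all coordinates bounded by a fixed polynomial in $\nu$. An approximation with $\gamma=1/(\tau+2)$ distinguishes the two cases. $\square$

Under ETH, the $n^{O(m)}$ enumeration of Section 1.2 is therefore optimal up to a constant factor in the exponent.

### 4.3 Lines That Need Not Contain the Origin

In location models, points carry demands and the line is unrestricted. We show that this version is already 3SUM-hard in $\mathbb R^3$, and hence in every higher dimension.

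**Theorem 5.** *A 3SUM instance with $N$ integers in $[-U,U]$ reduces, with $O(N\log N)$ operations, to minimizing the weighted sum of L1 distances from $O(N)$ points in $\mathbb R^3$ to an arbitrary line. The coordinates and the nonnegative weights are rational numbers of $O(\log 2U)$ bits.*

*Proof.* Let the sets be $S_1,S_2,S_3$, and read subscripts modulo 3. Put $R=10\varepsilon U$ and $\eta=C_1R$, where $C_1$ is a large absolute integer. Take $\varepsilon=1/(C_0U^3)$ with the integer $C_0$ sufficiently large relative to $C_1$.

Let $\mathbf 1=(1,1,1)$. Call a line *near* if it is $\{c+\alpha v:\alpha\in\mathbb R\}$ with

$$v=\mathbf 1+u,\qquad \sum_kc_k=\sum_ku_k=0,\qquad\|c\|_\infty,\|u\|_\infty\le\eta.$$

The distance from $x$ to this line is $e(x-c,v)$, to which (2) applies.

*First group.* The point with $(x_{k-1},x_k,x_{k+1})=(1,0,-1)$ has error

$$2-c_{k-1}+c_{k+1}+c_k(u_{k-1}-u_{k+1})/v_k.$$

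With weight 2 each, these three points have error $12+2\sum_kc_k(u_{k-1}-u_{k+1})+O(\eta^3)$.

*Second group.* Let $\alpha\in\{-1,0,1\}$, $|b|\le6\eta$, and $p=c+\alpha u$. By (2), the two points $(x_k,x_{k+1},x_{k+2})=(\alpha+b,\alpha,\pm3)$ have combined error

$$6+2w_{k,k+1}\Big|\frac{b-p_k}{v_k}+\frac{p_{k+1}}{v_{k+1}}\Big|=6+|p_k-p_{k+1}-b|+O(\eta^2).$$

Extend $\varphi_S$ with slopes $-12\eta$ on the left and $12\eta$ on the right. It is then a constant plus a nonnegative combination of the functions $|y-b|$ at the nodes, with total weight $12\eta$.

Put $p^0=c-u$, $p^1=c+u$, and $p^2=-2c$. Weighted pairs of the above form, with $\alpha=-1,1,0$ respectively, produce the error

$$\text{constant}+\frac16\sum_{i=0}^2\sum_{k=1}^3\varphi_{S_{k-i}}(p^i_k-p^i_{k+1})+O(\eta^3).$$

For $i=2$, each node $b$ is replaced by $-b/2$ and its weight is doubled.

Let $\Pi$ be the cyclic shift $(\Pi p)_k=p_{k-1}$. On vectors with coordinate sum zero, $I+\Pi+\Pi^2=0$ and $\sum_k(p_k-p_{k+1})^2=3\|p\|_2^2$. Using the first identity,

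$$\tfrac12\sum_i\|p^i\|_2^2+2\sum_kc_k(u_{k-1}-u_{k+1})=\|p^1-\Pi p^0\|_2^2.$$

So the first two groups together have error

$$\text{constant}+\|p^1-\Pi p^0\|_2^2+\frac16\sum_{i,k}D_{S_{k-i}}(p^i_k-p^i_{k+1})+O(\eta^3). \tag{10}$$

*Third group.* Let $\chi=(1,0,-1)$, and take the points $\pm R\chi$ and $\mathbf 1\pm R\chi$. On a near line, each pair has error at least $e(2R\chi,v)=4R$. Equality holds when $\|c\|_\infty,\|u\|_\infty\le\varepsilon U$, because the ratios in (2) then occur in opposite orders for the two points.

By convexity, each pair's error is at least twice the distance from its midpoint to the line. For large $C_1$, a line within distance $8R$ of both $0$ and $\mathbf 1$ is near. So this group has error $8R$ on the line spanned by $\mathbf 1$, and more than $16R$ on every line that is not near. A common weight of order $1/R$ makes every optimal line near.

*The two cases.* Let $c_0$ be the constant in (10) plus $8R$ times this weight.

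Suppose that $s_1+s_2+s_3=0$ with $s_k\in S_k$. Choose $p^0$ with sum zero and $p^0_k-p^0_{k+1}=\varepsilon s_k$, and put $p^1=\Pi p^0$. Then $p^2=\Pi^2p^0$ and $\|c\|_\infty,\|u\|_\infty\le\varepsilon U$. The square and all terms $D$ in (10) vanish, so the optimal value is at most $c_0+O(\eta^3)$.

If there is no such triple, then on any near line some $p^0_k-p^0_{k+1}$ is at distance at least $\varepsilon/3$ from $\varepsilon S_k$, because these three differences sum to zero. By (8), the optimal value is at least $c_0+\varepsilon^2/54-O(\eta^3)$. Since $\eta^3=1000C_1^3\varepsilon^2/C_0$, the two cases are separated for large $C_0$. $\square$

## 5 Conclusions

L1-norm line fitting keeps enough structure in three dimensions to be solved at the cost of sorting, provided that the line contains the origin. The error separates over pairs of coordinates, and the sign of one multiplier determines the convex and concave directions at an optimum. Weighted medians, binary search, and a staircase search together cover all cases.

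Unless 3SUM has a near-linear algorithm, near-linear exact algorithms exist precisely for $m\le3$ when the line contains the origin, and precisely for $m\le2$ for weighted points and arbitrary lines. Under ETH, the exponent of $n$ must grow linearly with the dimension.

The exact exponents are not determined here. In particular, we do not know whether near-quadratic time suffices for lines through the origin in $\mathbb R^4$, or for arbitrary lines in $\mathbb R^3$.
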